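# STOCHASTIC FEASIBLE DIRECTION METHODS WHICH ATTAIN THE UNCONSTRAINED RATE, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

> A function $f$ of $r$ variables is to be minimized on a compact set $C=\{x:q^i(x)\le0,\ i=1,\dots,s\}$. The $q^i$ are known, while $f$ can be observed only at points of $C$, in noise of bounded variance. When $f$ and the $q^i$ have Lipschitz gradients, with known constants, a method of feasible directions satisfies the Fritz John condition to within $\varepsilon$, with high probability, after $\tilde O(r^2\varepsilon^{-6})$ observations. Up to logarithms, this is the rate known for the unconstrained problem. It needs no convexity or constraint qualification, and depends neither on $s$ nor on the shape of $C$. If $C$ is a convex body and $f$ is also strongly convex with bounded condition number, the error after $N$ observations is $\tilde O(rN^{-1/2})$. In that case, for bounded observations and the Euclidean norm, a related method has regret $\tilde O(rN^{1/2})$. These last two orders are optimal up to logarithms.

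*Key words and phrases.* Constrained stochastic approximation, feasible directions, Gaussian width, bandit convex optimization.

**1. Introduction.** Let $q^1,\dots,q^s$ be known functions on $R^r$, and let $C$ be the set where none of them is positive. An experimenter chooses points $\tilde X_1,\tilde X_2,\dots$ in $C$, sequentially and perhaps at random, and observes $Y_1,Y_2,\dots$. Given everything that precedes $Y_t$, its mean is $f(\tilde X_t)$ and its variance is at most a known number $\sigma^2>0$. The function $f$ is unknown and is to be minimized on $C$.

Let $G$ be the unit ball of a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Write $q^0=f$, and put
$$u(x)=\min_{h\in G}\max\{\langle\nabla f(x),h\rangle;\ q^i(x)+\langle\nabla q^i(x),h\rangle,\ i=1,\dots,s\}.\tag{1}$$
For $x\in C$, the minimax theorem shows that $-u(x)$ is the least value of $\|\sum_{i\ge0}\lambda_i\nabla q^i(x)\|_*+\sum_{i\ge1}\lambda_i|q^i(x)|$ over probability vectors $\lambda$. Thus $|u(x)|$ is the error in the Fritz John condition.

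Kushner (1974, Theorem 1), with $G$ the cube, proved that $u(X_n)\to0$ w.p. 1 for a class of stochastic versions of the method of Topkis and Veinott (1967). He gave no rate, and his line search was shown to meet the conditions of the theorem for convex $f$.

The present paper obtains the same conclusion under his smoothness assumptions, without convexity, and its main purpose is to count the observations. Suppose that $L$ and $B$ are known and that, for $x\in C$ and $y\in x+G$,
$$\|\nabla q^i(y)-\nabla q^i(x)\|_*\le L\|y-x\|\quad(0\le i\le s),\qquad |f(y)-f(x)|\le B\|y-x\|.\tag{2}$$
Let $X_0\in C$ be the starting point and $\Delta=f(X_0)-\min_Cf$. For $\varepsilon\le L\min(1,\sigma/B)$, a point with $|u|\le\varepsilon$ is found, with probability at least $1-\delta$, from
$$\tilde O\left(\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(1+\frac{r^2\sigma^2L^2}{\varepsilon^4}\Big)\right)\tag{3}$$
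observations, all taken in $C$. Here $\tilde O$ hides an absolute constant and logarithms of $r,\varepsilon,\delta,L,B,\sigma,\Delta$. It hides no dependence on $s$, on the norm, or on the thickness of $C$.

EXAMPLE 1. Let $x$ be an increasing schedule of doses, $0\le x^1\le\dots\le x^r\le1$, and suppose that no other schedule may be administered. The Euclidean diameter of $C$ is $r^{1/2}$, but $C$ contains no ball of radius $1/r$. Spherical perturbations must therefore be very small, and the noise is magnified accordingly.

EXAMPLE 2. Let $x$ be a sequence of controls, and let the $q^i$ keep a known nominal trajectory clear of obstacles. The constraints are numerous and not convex, and $C$ may have narrow passages in which no constraint qualification holds with a useful constant.

Without constraints, Akhavan, Chzhen, Pontil and Tsybakov (2024) obtain a mean squared gradient of order $(r^2/N)^{1/3}$ from $N$ observations when the gradient is Lipschitz. This is the order (3). In their constrained results the observations may leave $C$.

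Feasibility is commonly secured by keeping the iterate away from the boundary (Sadegh (1997); Flaxman, Kalai and McMahan (2005)), so that the narrowest direction of $C$ limits the perturbation. For nonconvex constraints, the closest result that I know is the bound $\tilde O(r^2\varepsilon^{-7})$ of Usmanova, As, Kamgarpour and Krause (2024). It assumes a condition of Mangasarian–Fromovitz type, and its constants depend on that condition and on $s$. These authors also allow the constraints to be observed in noise, which is not done here.

On convex sets one can perturb within an inscribed ellipsoid (Abernethy, Hazan and Rakhlin (2008)). For smooth, strongly convex functions, Hazan and Levy (2014) obtained regret $\tilde O(r^{3/2}N^{1/2})$ in this way, which corresponds to $r^3$ observations in place of $r^2$. The lower bound is of order $rN^{1/2}$ (Shamir (2013)). Ito (2020) closed the gap when the minimizer is interior to $C$. Theorem 4 below closes it, up to logarithms, wherever the minimizer lies.

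The gain comes from the fact that a normal distribution can be much wider than an inscribed ellipsoid and still lie mostly in the set. In the cube $[-1,1]^r$ its typical point can have length of order $(r/\log r)^{1/2}$. We cut such a distribution off inside the set and compensate for the cutoff by integration by parts. The resulting estimate has as its mean an exact average of gradients, so its bias does not grow with $r$. Its random error is governed by a product of two Gaussian widths, which is nearly of order $r$ in suitable coordinates. Normal sampling, the gauge function and mean width were combined earlier by Fokkema, van der Hoeven, Lattimore and Mayo (2024), whose regret bound for general convex functions is at best $\tilde O(r^{3/2}N^{1/2})$.

Section 2 treats two feasible direction methods under a condition (A4) on the choice of direction, and gives lower bounds. Section 3 shows that (A4) can always be met. Section 4 treats regret.

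**2. Feasible direction methods.** The letter $K$ denotes absolute constants, and $|\cdot|$ is the Euclidean norm. A convex body is a compact convex set with nonempty interior. Ties are broken lexicographically.

The method runs in stages $k=0,1,\dots$, with tolerances $\varepsilon_k=2^{-k}\varepsilon_0$ and radii $\rho_k\in(0,1]$ which decrease to zero. Put $\eta_k=\varepsilon_k\rho_k$. We use the following conditions.

(A1) The functions $q^0,\dots,q^s$ are continuously differentiable, $C$ is compact, and $X_0\in C$ is given.

(A2) For all $k$ and all $i\ge1$, $\|\nabla q^i(y)-\nabla q^i(x)\|_*\le\varepsilon_k$ whenever $x\in C$ and $\|y-x\|\le\rho_k$.

(A3) There is a $k_0$ such that, for $k\ge k_0$ and the same $x,y$, we have $\|\nabla f(y)-\nabla f(x)\|_*\le\varepsilon_k$ and $|f(y)-f(x)|\le\sigma$.

Since the constraints are known, (A2) can be arranged by taking the radii small. If $f$ has continuous second derivatives, as in Kushner (1974), then (A3) holds as soon as $\rho_k/\varepsilon_k\to0$, and no constant of $f$ need be known. Under (2), the choice
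$$\varepsilon_0=L\min(1,\sigma/B),\qquad\rho_k=\varepsilon_k/L\tag{4}$$
gives (A2), and (A3) with $k_0=0$.

The last condition concerns the rule which selects the direction. For a number $\Lambda\ge1$, write $M(\eta)=2+(\Lambda r\sigma/\eta)^2$.

(A4) Given one of the convex bodies $D\subset C$ used by the method, and numbers $\eta>0$ and $p\in(0,\frac12]$, the rule takes at most $KM(\eta)\log M(\eta)\log(1/p)$ observations, all in $D$, and returns a point $y\in D$. If $\max_Df-\min_Df\le2\sigma$, then with conditional probability at least $1-p$, given the past, there is a $\bar g$ in the convex hull of $\nabla f(D)$ such that
$$\langle\bar g,y-z\rangle\le\eta\qquad\text{for all }z\in D.\tag{5}$$

This condition places no restriction on the problem. By Theorem 3 it holds for all convex bodies with $\Lambda=K\log^\alpha(r+1)$, where $\alpha$ is an absolute constant. For the bodies (6) below, with $G$ the cube, it also holds with $\Lambda=2\log(s+2r)$, by an elementary argument.

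Fix $\delta\in(0,1)$, and put $p_n=\delta/(4(n+1)^2)$ for $n\ge0$. Suppose that cycle $n$ belongs to stage $k$ and starts at $x=X_n$. Define
$$D=\{z:\ \|z-x\|\le\rho_k,\quad q^i(x)+\langle\nabla q^i(x),z-x\rangle\le-\eta_k,\ \ i=1,\dots,s\}.\tag{6}$$

1. If $D$ has no interior, set $X_{n+1}=x$ and end the stage. Otherwise obtain $y$ from (A4), with $\eta=\eta_k$ and $p=p_n$.
2. Estimate $f(y)-f(x)$ by the median of $2\nu-1$ successive averages, where $\nu=\lceil\log_2(1/p_n)\rceil$. Each average uses $\lceil16\sigma^2/\eta_k^2\rceil$ differences of an observation at $y$ and one at $x$.
3. If the estimate is at most $-2\eta_k$, set $X_{n+1}=y$ and continue the stage. Otherwise set $X_{n+1}=x$ and end the stage.

THEOREM 1. *Assume* (A1)–(A4). *Then all iterates and observation points lie in $C$, and $u(X_n)\to0$ w.p. 1.*

*If $k_0=0$, then with probability at least $1-\delta$ the sequence $f(X_n)$ is nonincreasing and the following holds for every $k$. Stage $k$ ends at a point where $|u|\le7\varepsilon_k$, and the number of observations taken by then is at most*
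$$K\,T_k\,M(\eta_k)\log M(\eta_k)\,\log(2T_k/\delta),\qquad T_k=k+1+\Delta/\eta_k.\tag{7}$$
*In particular,* (2) *and* (4), *with the rule of Section 3, give the bound* (3).

PROOF. By (A2) and the mean value theorem, each $z\in D$ satisfies
$$q^i(z)\le q^i(x)+\langle\nabla q^i(x),z-x\rangle+\varepsilon_k\rho_k\le0,\qquad i\ge1.$$
Hence $D\subset C$, and feasibility follows by induction.

By Chebyshev's inequality, each average in step 2 errs by more than $\eta_k$ with conditional probability at most $1/8$. The median can do so only if $\nu$ of the averages do, and this has probability at most
$$\binom{2\nu-1}{\nu}8^{-\nu}\le2^{-\nu}\le p_n.\tag{8}$$
Say that cycle $n$ *fails* if the median errs by more than $\eta_k$, or if $k\ge k_0$ and the conclusion (5) does not hold. Failure has probability at most $2p_n$, and $\sum2p_n<\delta$. Thus only finitely many cycles fail w.p. 1, and none fails with probability at least $1-\delta$.

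A move made in a cycle which does not fail lowers $f$ by at least $\eta_k$. Since $f$ is bounded on $C$, it follows that w.p. 1 every stage ends and $f(X_n)$ converges.

Consider a cycle which does not fail, with $k\ge k_0$, and drop the index $k$. Suppose that $D$ has an interior. By (A3), $\|\bar g-\nabla f(x)\|_*\le\varepsilon$. Since $\|y-z\|\le2\rho$ for $z\in D$, (5) gives $\langle\nabla f(x),y-z\rangle\le3\eta$. Another use of (A3) yields
$$f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\eta\le\langle\nabla f(x),z-x\rangle+4\eta,\qquad z\in D.\tag{9}$$

Now suppose that $u(x)<-\varepsilon$. Let $h$ attain the minimum in (1), and put $z=x+\rho h$. Because $q^i(x)\le0$ and $\rho\le1$,
$$q^i(x)+\langle\nabla q^i(x),z-x\rangle\le\rho\,u(x)<-\eta,\qquad i\ge1.$$
So $D$ contains all points of $x+\rho G$ near $z$, and has an interior. Then (9) gives
$$f(y)-f(x)\le\rho\,(u(x)+4\varepsilon).\tag{10}$$
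If $u(x)\le-7\varepsilon$, the right side is at most $-3\eta$, and the move is made. Therefore such a cycle can end a stage only where $|u|\le7\varepsilon$.

Let $k_0=0$ and suppose that no cycle fails. Stages $0,\dots,k$ contain at most $\Delta/\eta_k$ moves, hence at most $T_k$ cycles. Each takes at most $KM(\eta_k)\log M(\eta_k)\log(2T_k/\delta)$ observations. This proves (7). Under (4) we have $\eta_k=\varepsilon_k^2/L$, and (3) follows on taking the first $k$ for which $7\varepsilon_k$ is at most the required accuracy.

It remains to show that $u(X_n)\to0$ along the whole sequence. Fix $a>0$. By uniform continuity there is a $d>0$ such that points of $C$ whose values of $u$ differ by at least $a$ are at distance at least $d$. Take $n$ so large that, from cycle $n$ on, no cycle fails, $k\ge k_0$ and $8\varepsilon_k\le a$.

Suppose that $|u(X_n)|\ge2a$. There is a first $n'>n$ with $|u(X_{n'})|<a$, since the current stage ends at such a point. By (10), for $n\le j<n'$,
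$$f(X_{j+1})-f(X_j)\le-\tfrac a2\|X_{j+1}-X_j\|.$$
Hence $f(X_{n'})\le f(X_n)-ad/2$. As $f(X_n)$ converges, this is impossible for large $n$. □

*A method for convex sets.* When $C$ is a convex body, replace (6) by $D=C\cap(x+\rho_kG)$. This is always a convex body, and the functions $q^i$ are no longer needed. Call $f$ *$\mu$-strongly convex* if
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\tfrac\mu2\|z-x\|^2\qquad(x,z\in C),$$
and put $\kappa=L/\mu\ge1$.

THEOREM 2. *Let $C$ be a convex body. Assume* (2) *for $f$, together with* (4) *and* (A4). *With probability at least $1-\delta$, for every $k$, the bound* (7) *holds and stage $k$ ends at a point $x$ such that*
$$\langle\nabla f(x),z-x\rangle\ge-7\varepsilon_k\max(\rho_k,\|z-x\|),\qquad z\in C.\tag{11}$$
*If $f$ is also $\mu$-strongly convex, then on the same event $f(x)-\min_Cf\le25\kappa\eta_k$, and each stage after stage $0$ has at most $100\kappa+1$ cycles. Thus, with the rule of Section 3, an error $\tau$ in the value of $f$ is reached with $\tilde O(\kappa+\kappa^3r^2\sigma^2/\tau^2)$ observations after stage $0$.*

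PROOF. Suppose that no cycle fails. The proofs of (7) and (9) are unchanged. In the last cycle of stage $k$ we have $f(y)-f(x)>-3\eta_k$, so (9) gives (11) for $z\in D$. For any other $z\in C$, apply this case to $x+\rho_k(z-x)/\|z-x\|$.

Let $z$ minimize $f$, and put $d=\|z-x\|$. Strong convexity and (11) give
$$f(x)-f(z)\le7\varepsilon_k\max(\rho_k,d)-\tfrac\mu2d^2\le\max\{7\eta_k,\ 49\varepsilon_k^2/(2\mu)\}\le25\kappa\eta_k.$$
Each move of stage $k+1$ lowers $f$ by at least $\eta_k/4$, so there are at most $100\kappa$ such moves. The last assertion follows by summing the costs of the stages up to the first $k$ with $25\kappa\eta_k\le\tau$. □

*Remarks on sharpness.* The following form of the argument of Shamir (2013) shows that the factor $r^2$ is needed, even when observations outside $C$ are allowed. Let $C=[-2,2]^r$, with constraints $\pm x^j-2\le0$. Let $G$ be the cube, and let the errors be independent $N(0,\sigma^2)$. Suppose that $L\le1$ and $\rho^2\equiv r\sigma/(LN^{1/2})\le1$. For independent symmetric signs $\theta_j$, put
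$$f(x)=\frac L{3r}\sum_{j=1}^r\big[(x^j)^2+\theta_j\rho^2\sin(x^j/\rho)\big].$$
The gradient is $L$-Lipschitz for the maximum norm and also for the norm $r^{-1/2}|x|$. For the latter norm we may take $\kappa=3$.

Reversing one sign changes $f$ by at most $2L\rho^2/(3r)$. By Pinsker's inequality, it changes the law of $N$ sequential observations by at most $1/3$ in total variation. So, for any estimate $X\in C$, the number $I$ of indices with $\theta_jX^j\ge0$ has $EI\ge r/3$.

For $t\ge0$ we have $2t+\cos t\ge1$ and $t^2+\sin t\ge0$, while $t^2+\sin t<-1/5$ at $t=-1/2$. Each of the $I$ indices therefore contributes at least $L\rho/(3r)$ to $\sum_j|\partial_jf(X)|$, and at least $L\rho^2/(15r)$ to $f(X)-\min f$. The direction $h^j=-\operatorname{sign}\partial_jf(X)$ satisfies $|X^j+h^j|\le3/2$, so that $|u(X)|\ge\min\{\frac12,\sum_j|\partial_jf(X)|\}$. Consequently
$$E|u(X)|\ge\tfrac19(r^2\sigma^2L^2/N)^{1/4},\qquad E[f(X)-\min f]\ge r\sigma/(45N^{1/2}).\tag{12}$$

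Thus Theorem 2 is sharp, up to logarithms, for bounded $\kappa$. Since $\Delta\le L\rho^2/3$ when $X_0=0$, the bound (3) is sharp in the same sense when $\Delta$ is of order $\varepsilon^2/L$. It is not shown here that the first factor in (3) is necessary for larger $\Delta$.

**3. A sampling rule which satisfies (A4).** Let $Z$ be a standard normal vector in $R^r$. For a convex body $D_0$ with the origin in its interior, define the gauge $\gamma(z)=\inf\{t>0:z\in tD_0\}$, and put
$$\ell(D_0)=E\gamma(Z),\qquad w(D_0)=E\max_{v\in D_0}\langle Z,v\rangle.$$
The product $\ell w$ is unchanged by dilation. The gauge is the maximum of $\langle a,z\rangle$ over the points $a$ of the polar body, and for each such point $\ell\ge E\langle a,Z\rangle^+=|a|/(2\pi)^{1/2}$. Hence
$$|\gamma(z)-\gamma(z')|\le3\,\ell(D_0)\,|z-z'|.\tag{13}$$

We need coordinates in which $\ell w$ is small. For polytopes they are supplied by the ellipsoid of John (1948). The bound on $w$ in the next proof is a weak form of a theorem of Barthe (1998).

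LEMMA 1. *A convex body defined by $m$ linear inequalities has an affine image $D_0$ with $\ell(D_0)w(D_0)\le2r\log m$.*

PROOF. Map the inscribed ellipsoid of largest volume onto the unit ball. Then $D_0=\{v:\langle a_i,v\rangle\le1,\ i\le m\}$ with $|a_i|\le1$, and
$$\ell(D_0)=E\max_i\langle a_i,Z\rangle\le(2\log m)^{1/2}.$$
By John's theorem there are $c_i\ge0$, vanishing unless $|a_i|=1$, such that $\sum c_ia_i=0$ and $\sum c_ia_ia_i^{T}$ is the identity. Taking traces gives $\sum c_i=r$. For $v\in D_0$,
$$-v=\sum_ic_i(1-\langle a_i,v\rangle)\,a_i,$$
and the coefficients are nonnegative with sum $r$. Therefore $w(D_0)\le rE\max_i\langle-a_i,Z\rangle\le r(2\log m)^{1/2}$. □

For general bodies we quote two results. Suppose that the uniform distribution on $D_0$ has mean zero and identity covariance matrix, as can always be arranged by an affine map. Then, for an absolute constant $\alpha'$,
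$$w(D_0)\le Kr\log^2(r+1),\tag{14}$$
$$\ell(D_0)\le K\log^{\alpha'}(r+1).\tag{15}$$
Inequality (14) is due to Milman (2015). For bodies which are not symmetric it follows from his bound for the $L_r$-centroid body, which contains an absolute multiple of $D_0$. Inequality (15) is the $M$-bound of Bizeul and Klartag (2025). Put $\alpha=\alpha'+2$.

*The definition of the rule.* Write $D=b+AD_0$, with $A$ invertible and $\ell(D_0)w(D_0)\le\Lambda r$. Choose the dilation so that $\ell(D_0)=\frac12$. Then $w(D_0)\le2\Lambda r$. Define
$$\psi(z)=(1-\gamma(z))^+,\qquad S(z)=\psi(z)z-\nabla\psi(z).$$
The function $\psi$ is positive only in the interior of $D_0$. We have $c\equiv E\psi(Z)\ge\frac12$, and (13) gives $|\nabla\psi|\le2$ almost everywhere. Errors will be measured in the norm
$$W(e)=\max_{v,v'\in D_0}\langle e,v-v'\rangle.$$

A *trial* begins with a new draw of $Z$. If $\psi(Z)>0$, take one observation at $b+AZ$ and one at $b$, and let $\xi$ be the first minus the second. Otherwise take none, and put $\xi=0$. The result of the trial is $\xi S(Z)$.

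Let $J$ be the least positive integer with
$$5000\,\Lambda r\sigma\,[(1+\log J)/J]^{1/2}\le\eta,$$
and let $\nu=\lceil\log_2(1/p)\rceil$. Form $2\nu-1$ successive averages of $J$ trials each. Let $\hat e$ be an average which is within $W$-distance $\eta/3$ of at least $\nu$ of them, itself included; if there is none, put $\hat e=0$. This way of raising the confidence goes back to Nemirovsky and Yudin (1983). Finally, let $v$ minimize $\langle\hat e,\cdot\rangle$ on $D_0$, and return $y=b+Av$. For a polytope this last step is a linear program.

THEOREM 3. *The rule satisfies* (A4) *with $\Lambda=2\log m$ for every convex body defined by at most $m$ linear inequalities, and with $\Lambda=K\log^\alpha(r+1)$ for every convex body.*

PROOF. Lemma 1, or (14) and (15), provide $b$ and $A$. All observations are in $D$, and $J\le KM(\eta)\log M(\eta)$. It remains to prove (5), and we condition throughout on the past at the time the rule is called.

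Put $F(z)=f(b+Az)-f(b)$. The product $\psi F$ is Lipschitz and has compact support. Integration by parts gives $E[Z\psi(Z)F(Z)]=E\nabla(\psi F)(Z)$. Thus each trial has conditional mean
$$e\equiv E[F(Z)S(Z)]=E[\psi(Z)\nabla F(Z)]=cA^{T}\bar g,\qquad\bar g=c^{-1}E[\psi(Z)\nabla f(b+AZ)].\tag{16}$$
Since $\psi\ge0$, the vector $\bar g$ lies in the convex hull of $\nabla f(D)$.

We have $EW(Z)=2w(D_0)$, and $EW(Z)\ge(2/\pi)^{1/2}|v-v'|$ for all $v,v'\in D_0$. Hence
$$EW(Z)\le4\Lambda r,\qquad W(\cdot)\le6\Lambda r\,|\cdot|.\tag{17}$$
Also $|F|\le2\sigma$ on $D_0$. So, given $Z$ and the earlier trials, the second moment of $\xi$ is at most $4\sigma^2+2\sigma^2\le9\sigma^2$.

For the $i$th trial of one average, write $\xi S(Z)-e=U_i-U_i'$. Here $U_i$ and $U_i'$ are $\xi\psi(Z)Z$ and $\xi\nabla\psi(Z)$, each centered at its conditional mean given the earlier trials. The $U_i'$ are orthogonal, with $E|U_i'|^2\le36\sigma^2$. By (17),
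$$EW\Big(\sum_{i\le J}U_i'\Big)\le36\,\Lambda r\sigma J^{1/2}.\tag{18}$$

The same estimate for the $U_i$ would lose a factor $r^{1/2}$, so we compare them with normal vectors. Let $\zeta$ be independent of everything else, with $P\{\zeta>t\}=t^{-2}$ for $t\ge1$. By Chebyshev's inequality, $|\xi\psi(Z)|$ is stochastically smaller than $3\sigma\zeta$, given $Z$ and the earlier trials.

Let $\phi$ be any convex Lipschitz function, and let $E_i$ denote expectation given the earlier trials. Put $V=\xi\psi(Z)Z$, and let $V'$ be a conditionally independent copy of $V$. Then
$$E_i\phi(U_i)\le E_i\phi(V-V')\le\tfrac12E_i[\phi(2V)+\phi(-2V)]\le E\phi(6\sigma\zeta Z).\tag{19}$$
The first two steps use convexity. The last uses the symmetry of $Z$ and the fact that $\phi(tz)+\phi(-tz)$ is nondecreasing in $|t|$.

Let $(\zeta_i,Z_i')$ be independent copies of $(\zeta,Z)$, independent of the trials. Apply (19) for $i=J,J-1,\dots,1$ in turn, with
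$$\phi(\cdot)=W\Big(\sum_{j<i}U_j+\,\cdot\,+6\sigma\sum_{j>i}\zeta_jZ_j'\Big)$$
and with the two sums held fixed. This gives
$$EW\Big(\sum_{i\le J}U_i\Big)\le6\sigma\,EW\Big(\sum_{i\le J}\zeta_iZ_i'\Big)=6\sigma\,E\Big(\sum_{i\le J}\zeta_i^2\Big)^{1/2}EW(Z).$$
Truncation at $J^{1/2}$ shows that
$$E\Big(\sum_{i\le J}\zeta_i^2\Big)^{1/2}\le[JE\min(\zeta^2,J)]^{1/2}+JE(\zeta-J^{1/2})^+=[J(1+\log J)]^{1/2}+J^{1/2}.$$
Together with (17) and (18), this bounds the expected $W$-distance of an average from $e$ by
$$84\,\Lambda r\sigma\,[(1+\log J)/J]^{1/2}\le\eta/48.$$

This bound holds conditionally on the earlier averages. So each average is within $\eta/6$ of $e$ with conditional probability at least $7/8$. As in (8), with probability at least $1-p$, at least $\nu$ of the averages are that close.

On this event each of them qualifies as $\hat e$. Any qualifying average is within $\eta/3$ of one of them, since two sets of $\nu$ indices among $2\nu-1$ must meet. Thus $W(\hat e-e)\le\eta/2$. For $z=b+Av'\in D$, (16) and the choice of $v$ give
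$$c\langle\bar g,y-z\rangle=\langle e,v-v'\rangle\le\langle\hat e,v-v'\rangle+\eta/2\le\eta/2.$$
Since $c\ge\frac12$, this is (5). □

**4. Extensions.** In Example 1 the value of $f$ matters at every observation point, and the function may change from one observation to the next. The cutoff of Section 3 applies to this problem also. In this section the norm is Euclidean.

THEOREM 4. *Let $C$ be any convex body. Let $f_1,\dots,f_N$ be unknown, nonrandom functions from $C$ to $[-1,1]$, each $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu$, $L$ and $N$ are known. Suppose that $Y_t$ has conditional mean $f_t(\tilde X_t)$ and that $|Y_t|\le1$. There is a procedure, with all $\tilde X_t\in C$, for which*
$$E\sum_{t\le N}f_t(\tilde X_t)-\min_{x\in C}\sum_{t\le N}f_t(x)\le Kr\log^2(r+1)\,[\kappa N(1+\log N)]^{1/2}.$$

The updating rule and its analysis follow Hazan and Levy (2014). The new part is the sampling distribution, which reduces the squared local norm of the gradient estimate from order $r^2$ to order $r\log^4(r+1)$.

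PROOF. For $x$ interior to $C$, let $P_x$ be the polar of $C-x$, and let $\Phi(x)=\log\operatorname{vol}P_x$. This is the universal barrier of Nesterov and Nemirovskii (1994). It is self-concordant with parameter $r$ (Lee and Yue (2021)). We use two standard consequences (Nesterov (2004), Chapter 4).

(i) For $z\in C$, $\Phi(x/N+(1-1/N)z)\le\Phi(x)+r\log N$.

(ii) Let $\Psi$ be $\Phi$ plus a convex quadratic, with Hessian $H$ at $x$. If $\lambda=|H^{-1/2}\nabla\Psi(x)|\le\frac12$, then the minimizer $x'$ of $\Psi$ satisfies $|H^{1/2}(x'-x)|\le2\lambda$.

Let $m_x$ and $Q_x$ be the mean and covariance of the uniform distribution on $P_x$. Differentiating the identity $\operatorname{vol}P_{x+h}=\int_{P_x}(1-\langle v,h\rangle)^{-r-1}dv$ at $h=0$ gives
$$\nabla^2\Phi(x)=(r+1)(r+2)Q_x+(r+1)m_xm_x^{T}\succeq r^2Q_x.$$
The gauge of $C-x$ is $\gamma_x(z)=\max_{v\in P_x}\langle v,z\rangle$. The expectation of a convex function of a centered normal vector increases with the covariance, and $w$ is unchanged by translation. So (14) gives, for every $H\succeq\nabla^2\Phi(x)$,
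$$E\gamma_x(H^{-1/2}Z)\le r^{-1}w\big(Q_x^{-1/2}(P_x-m_x)\big)\le\ell_0,\tag{20}$$
where $\ell_0=K\log^2(r+1)\ge1$.

Put $\beta=\kappa(1+\log N)$. If $N<4r\beta$, the trivial bound $2N$ proves the theorem. Otherwise set $a=(\beta/N)^{1/2}/(100\ell_0)$, and define recursively
$$x_t=\arg\min\Big[\Phi+a\sum_{i<t}h_i\Big],\qquad H_t=\nabla^2\Phi(x_t)+a\mu t\,\mathrm{Id},\qquad A_t=H_t^{-1/2}/(6\ell_0),$$
$$\psi_t(z)=\big(1-\gamma_{x_t}(A_tz)-\gamma_{x_t}(-A_tz)-|z|/(6r^{1/2})\big)^+.$$
The function $\psi_t$ is even. By (20), $c_t\equiv E\psi_t(Z)\ge\frac12$. By (13), $|\nabla\psi_t|\le2$, and therefore $S_t(z)=\psi_t(z)z-\nabla\psi_t(z)$ has length at most $8r^{1/2}$.

Draw a new normal vector $Z_t$. Observe at $\tilde X_t=x_t+A_tZ_t$ if $\psi_t(Z_t)>0$, and at $\tilde X_t=x_t$ otherwise. In either case $\tilde X_t\in C$. Complete the recursion by
$$\hat g_t=c_t^{-1}Y_tA_t^{-1}S_t(Z_t),\qquad h_t(x)=\langle\hat g_t,x\rangle+\tfrac\mu2|x-x_t|^2.$$

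Let $x^*$ minimize $\sum f_t$, and put $y=x_1/N+(1-1/N)x^*$, a nonrandom point. By convexity, $\sum_t[f_t(y)-f_t(x^*)]\le2$.

Condition on the past, and let $E'$ denote expectation over $R=A_tZ$ with the weight $\psi_t(Z)/c_t$. Then $E'R=0$ and $E'|R|^2\le2\operatorname{tr}A_t^2$. As in (16), the conditional mean of $\hat g_t$ is $\bar g_t=E'\nabla f_t(x_t+R)$. Apply $E'$ to the inequality
$$f_t(y)\ge f_t(x_t+R)+\langle\nabla f_t(x_t+R),y-x_t-R\rangle+\tfrac\mu2|y-x_t-R|^2.$$
Jensen's inequality and the bound $E'\langle\nabla f_t(x_t+R),R\rangle\le LE'|R|^2$ give
$$f_t(x_t)-f_t(y)\le\langle\bar g_t,x_t-y\rangle-\tfrac\mu2|y-x_t|^2+2L\operatorname{tr}A_t^2.$$
Since $\tilde X_t-x_t$ is conditionally symmetric, the conditional mean of $f_t(\tilde X_t)-f_t(x_t)$ is at most $\frac L2\operatorname{tr}A_t^2$. Also $\operatorname{tr}A_t^2\le r/(a\mu t)$. Summing over $t$, we get
$$E\sum_t[f_t(\tilde X_t)-f_t(y)]\le E\sum_t[h_t(x_t)-h_t(y)]+3r\beta/a.\tag{21}$$

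The minimizing property of $x_{t+1}$ gives, by induction on the number of terms,
$$\Phi(x_1)+a\sum_th_t(x_{t+1})\le\Phi(y)+a\sum_th_t(y).$$
By (i), it follows that $\sum_t[h_t(x_{t+1})-h_t(y)]\le r\beta/a$.

At $x_t$, the function $\Phi+a\sum_{i\le t}h_i$ has gradient $a\hat g_t$ and Hessian $H_t$. Moreover
$$\lambda_t\equiv a|H_t^{-1/2}\hat g_t|\le96\,a\ell_0r^{1/2}\le(r\beta/N)^{1/2}\le\tfrac12.$$
By (ii),
$$h_t(x_t)-h_t(x_{t+1})\le\langle\hat g_t,x_t-x_{t+1}\rangle\le2\lambda_t^2/a\le2r\beta/(aN).$$
Substituting in (21), we find that the regret is at most $2+6r\beta/a=2+600\,\ell_0r(\beta N)^{1/2}$. □

The order $rN^{1/2}$ cannot be lowered. In the example leading to (12), take $L=\frac14$, and let the observations be $\pm1$ with mean $f$. Then $|f|\le5/12$ on $C$, so the Kullback–Leibler numbers are no larger than those for normal errors with $\sigma=\frac12$. Applying (12) to each $\tilde X_t$ gives regret at least $rN^{1/2}/90$ for $N\ge4r^2$.

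All the bounds in this paper count observations only. With Kushner's choice of $G$, a cycle of the first method can be carried out with one inscribed ellipsoid and one linear program. No claim is made about the arithmetic cost for general convex bodies.
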